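# AllTree: Tree-Based State Generalization in Polynomial Time without Finding the Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents AllTree, an algorithm for Semi-Markov Decision Problems (SMDPs) whose states are vectors of discrete attributes and which are given by a generative model. Every decision tree over the attributes defines a lower and an upper bound on the optimal value function. AllTree computes one function that lies between these bounds, up to $\epsilon$, at every state and for every tree whose leaves each hold at least a $1/M$ fraction of the states. Its running time is polynomial in $M$, the length of a state description, the number of actions, the effective horizon and $1/\epsilon$. In particular, if the optimal value function is an unknown tree of depth $d$ over $n$ bits, a near-optimal policy can be found in time polynomial in $n$ and $2^d$, whatever the dynamics. The main tool is a function approximator, built from a Fourier sketch and a semidefinite game, that increases the maximum-norm distance to any such tree by at most a prescribed tolerance.

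## 1 Introduction

A Markov or Semi-Markov Decision Process [1] described by $n$ attributes has exponentially many states. A long-standing response is to group the states with a decision tree and to learn the tree while solving the problem. The G algorithm [2], U Tree [3], Continuous U Tree [4], variable resolution discretization [5] and the TTree algorithm of Uther and Veloso [6] all work this way. Their shared hope is that a problem which a small tree can describe will be cheap to solve. The convergence theorem for TTree shows that its policy is optimal once no leaf needs splitting. That theorem assumes an ideal splitting test, and it bounds neither the size of the tree nor the time taken.

Existing efficiency guarantees fall into three classes. In the first, the abstraction is given, and value iteration with a fixed aggregation or averager is stable [7, 8]. In the second, the dynamics must respect the representation. Standard analyses of fitted value iteration need a function class that is nearly closed under Bellman backups [9]. Golowich, Moitra and Rohatgi [10] learn block MDPs, in which transitions and rewards factor through an unknown tree of depth $d$, in time $n^{O(d)}$. Their algorithm does not need a generative model.

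The third class assumes only *realizability*: the optimal value function can be represented. Xie and Jiang [11] obtain polynomial sample complexity from batch data under a strong coverage condition, but their algorithm enumerates the function class. For linear classes, realizability is known to be insufficient. Planning can require exponentially many queries when there are many actions [12], and is computationally hard with few actions [13].

In this paper we show that, for trees of logarithmic depth and with a generative model, realizability is enough for planning in polynomial time. To our knowledge, no earlier algorithm was polynomial in both $n$ and $2^d$ under this assumption. The result follows from a theorem that makes no structural assumption about the SMDP: one polynomial-time computation gives values that are consistent with the bounds of all trees with large leaves at once.

We describe the algorithm, prove this theorem, and then apply it to several kinds of domain. These include trees with parity tests, trees of any depth under noisy dynamics, and every problem on which TTree could stop with large leaves.

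## 2 AllTree

AllTree aims to get the benefit of a good tree without searching for one. The difficulty is that only the final value function, $V^*$, is assumed to be simple. The functions met on the way to it can be arbitrarily complicated, and each must be compressed before the next backup. If compression multiplies the distance to $V^*$ by a constant greater than one, it can overwhelm the contraction due to discounting.

We therefore ask for a compressed version $h$ of an arbitrary function $g$ such that

$$\min_{u\in C} g(u)\;\le\; h(s)\;\le\;\max_{u\in C} g(u) \tag{1}$$

for every state $s$ and every possible large leaf $C$ containing $s$. If $V^*$ is constant on one of these leaves, then $|h(s)-V^*(s)|\le\|g-V^*\|_\infty$. We do not need to know which leaf it is.

One function that satisfies (1) is

$$h(s)=\min_{C\ni s}\;\max_{C'\ni s}\;\bigl(\text{average of } g \text{ over } C\cap C'\bigr). \tag{2}$$

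Either player in this game can force the average to be taken inside a given leaf, by choosing that leaf. The formula has the shape of the min-max formula of isotonic regression [16]. The idea of averaging over the common refinement of two candidates is due to Xie and Jiang [11].

Formula (2) ranges over $n^{O(d)}$ pairs of leaves. We remove this enumeration by enlarging the set of leaves to a convex set of matrices, in the manner of the Lovász theta function [17]. We then show that the enlarged game depends, up to a small error, only on the large Fourier coefficients of $g$. These can be found by known methods [18, 19], and once they are stored $g$ can be discarded.

## 3 Definitions

The state space is $\mathcal S=\mathbb Z_{b_1}\times\dots\times\mathbb Z_{b_n}$, with each $b_i\ge2$. States are added attribute by attribute, modulo $b_i$. For an unordered attribute any numbering of its values will do. The action set $\mathcal A$ is finite, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

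A *generative model* takes any pair $(s,a)$ and returns an independent sample $(s',t,r)$ of the next state, the time taken and the reward. We assume $t\ge1$ and $0\le r\le(1-\gamma^t)H$. This allows at most one unit of reward per time step, and it covers temporally extended actions. The Bellman operator is

$$(Bf)(s)=\max_{a\in\mathcal A}\ \mathbb E\bigl[r+\gamma^t f(s')\mid s,a\bigr].$$

Its fixed point is $V^*$, and $Q^*(s,a)=\mathbb E[r+\gamma^tV^*(s')\mid s,a]$.

Let $M\ge2$ be an integer. A set $C\subseteq\mathcal S$ is an *$M$-cell at $s$* if there is a set $U\subseteq\mathcal S$ with

$$|U|\ge|\mathcal S|/M\qquad\text{and}\qquad s+u-u'\in C\ \text{ for all }u,u'\in U. \tag{3}$$

Such a cell contains $s$. An *abstraction of resolution $M$* assigns to each state $s$ an $M$-cell $C(s)$ at $s$.

The main example is a tree that, as in TTree, has one child for each value of the attribute tested. A leaf fixes some attributes. Let $U$ be the set of vectors that vanish on those attributes. Then (3) holds at each state of the leaf, provided the leaf holds at least a $1/M$ fraction of the states. A tree of depth $d$ over binary attributes therefore has resolution $2^d$.

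Each abstraction defines a pessimistic and an optimistic operator:

$$(B^-f)(s)=\min_{u\in C(s)}(Bf)(u),\qquad (B^+f)(s)=\max_{u\in C(s)}(Bf)(u).$$

The operators $B$, $B^-$ and $B^+$ preserve the range $[0,H]$, and each such operator $O$ satisfies

$$f\le f'+c\ \Longrightarrow\ Of\le Of'+\gamma c\qquad\text{for every constant }c\ge0. \tag{4}$$

They are therefore contractions. We write $V^-$ and $V^+$ for the fixed points of $B^-$ and $B^+$. Since $B^-\le B\le B^+$, we have $V^-\le V^*\le V^+$. Bounds of this kind are standard in interval and game-based abstraction [14, 15]. They describe what can be concluded about values when the position within a cell is forgotten at every step.

Expectations over states are uniform. The *characters* of $\mathcal S$ are the functions $\chi(s)=\exp(2\pi\mathrm i\sum_j\alpha_js_j/b_j)$ for $\alpha\in\mathcal S$, and $\hat g(\chi)=\mathbb E_s\,g(s)\overline{\chi(s)}$. For matrices, $\langle X,Y\rangle=\sum_{ij}X_{ij}Y_{ij}$, the entrywise product is $X\circ Y$, the spectral norm is $\|X\|$, and $X\succeq0$ means positive semidefinite. The all-ones matrix is $J$.

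## 4 The AllTree Algorithm

AllTree is value iteration with a particular function approximator. We first define the game that replaces (2). We then give the algorithm in outline and in detail, and compare the approximator with earlier ones.

### 4.1 Defining the Averaging Game

For an integer $K\ge2$, let $\mathcal K$ be the set of real symmetric $K\times K$ matrices $X$ such that

$$X_{ij}\ge0,\qquad X_{ii}=1,\qquad X-J/M\succeq0 .$$

This set is convex and compact, and its members have entries in $[0,1]$. For any real $K\times K$ matrix $F$, define

$$\operatorname{val}(F)=\min_{X\in\mathcal K}\ \max_{Y\in\mathcal K}\ \frac{\langle F,X\circ Y\rangle}{\langle X,Y\rangle}. \tag{5}$$

The ratio is a weighted average of the entries of $F$, with weights $X_{ij}Y_{ij}$.

Given *offsets* $y_1,\dots,y_K\in\mathcal S$, a function $g$ and a state $s$, we play the game on the matrix

$$F(g,s)_{ij}=g(s+y_i-y_j).$$

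A leaf containing $s$ corresponds to the matrix that has $X_{ij}=1$ when $s+y_i-y_j$ lies in the leaf, and $X_{ij}=0$ otherwise. The product $X\circ Y$ takes the place of the intersection in (2).

### 4.2 An Overview of the AllTree Algorithm

A value function is stored as a short Fourier sum $p$, called its *sketch*, together with a list of random offsets. The value at $s$ is obtained by solving the game on $F(p,s)$. It is not $p(s)$, which may be badly wrong at individual states.

Each iteration sketches the Bellman backup of the current function. The sketching routine chooses the states at which it needs the backup, and the generative model is sampled at those states. The new representation makes no reference to the old one, so the cost of evaluation does not grow from one iteration to the next.

### 4.3 The AllTree Algorithm in Detail

**Procedure 1.** AllTree$(M,\epsilon,\delta)$

1. Set $\omega=\epsilon/(4H)$, $L=\lceil H\ln(2H/\epsilon)\rceil$ and $N=\lceil H^2\ln(4L|\mathcal S||\mathcal A|/\delta)/(2\omega^2)\rceil$. Set $f_0=0$.
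2. For $i=1,\dots,L$:
   - Define $g_i(s)$ as the maximum over $a$ of the average of $r+\gamma^tf_{i-1}(s')$ over $N$ samples at $(s,a)$. Compute this value only when it is first requested, and cache it.
   - Set $f_i=H\cdot\mathrm{Fit}(g_i/H,\ M,\ \omega/H,\ \delta/(2L))$.
3. Return $\hat V=f_L$.

**Procedure 2.** Fit$(g,M,\eta,\delta)$, for $g:\mathcal S\to[0,1]$

1. Set $\theta=\eta^2/(12M^4)$ and $K=\lceil512\,\theta^{-6}\ln(12|\mathcal S|^2/\delta)\rceil$.
2. With failure probability $\delta/3$, find a list that contains every character with $|\hat g(\chi)|>\theta$.
3. With total failure probability $\delta/3$, use uniform samples to estimate each listed coefficient to within $\theta/4$. Call the estimates $c_\chi$, and keep those with $|c_\chi|\ge3\theta/4$.
4. Set $p=\operatorname{Re}\sum_{\chi\text{ kept}}c_\chi\chi$.
5. Draw $y_1,\dots,y_K$ independently and uniformly from $\mathcal S$.
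6. Store $p$ and the offsets, and return the function $h(s)=\mathrm{Evaluate}(s)$.

**Procedure 3.** Evaluate$(s)$

1. Set $\kappa=\eta/4$ and $F=F(p,s)$.
2. For each multiple $\lambda$ of $\kappa$ in $[0,1]$, compute to within $\kappa/(2M^2)$ the number
$$\Phi(\lambda)=\min_{X\in\mathcal K}\max_{Y\in\mathcal K}\ \langle F-\lambda J,\ X\circ Y\rangle/K^2 .$$
3. Return the largest $\lambda$ whose computed value is nonnegative, or $0$ if there is none.

### 4.4 Discussion of AllTree

The approximator has to be nonlinear. An averager in the sense of Gordon [8] predicts at $s$ with weights that do not depend on the target values. If it reproduces every tree of depth one, then for each $i$ its weights must be supported on states that agree with $s$ in attribute $i$. All the weight is then on $s$, and the averager is a lookup table. In (5) the weights depend on the target.

Fourier methods learn shallow trees exactly from queries [18], and learn trees agnostically with respect to average error [20]. Neither guarantee is enough here. The backups are not trees, and the dynamics may lead precisely to the rare states where an approximation is poor. Property (1) is closer to reliable learning [21], but it must hold at every state. Recovering a value at a specified point from random offsets also resembles local correction of juntas [22]. In our setting the function need not be close to a junta or a tree.

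The algorithm does not compute $V^-$ or $V^+$. That would take exponentially many queries even for the one-leaf tree, whose upper bound depends on the largest reward anywhere in the space. Finding a point between the bounds is much easier than finding either bound.

An $M$-cell is also an $M'$-cell for every $M'\ge M$. If $M$ is unknown, running with $M=2,4,8,\dots$ gives an anytime algorithm.

## 5 Proof of Convergence

In this section we prove the guarantees for AllTree and for its approximator. We then give a counter-example to the simpler algorithm that fits the best tree after each backup.

### 5.1 Assumptions

We assume only the setting of Section 3, with $\epsilon,\eta,\delta\in(0,1)$. A call to the generative model counts as one step. We use two published results.

*Finding large coefficients* ([19]; see [23, Theorem 7], and [18] for binary attributes). Given queries to $g:\mathcal S\to[0,1]$, a randomized algorithm outputs a list of at most $2/\theta^2$ characters which, with probability at least $1-\delta$, includes all those with $|\hat g(\chi)|>\theta$. It runs in time polynomial in $\log|\mathcal S|$, $1/\theta$ and $\log(1/\delta)$.

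*Convex minimization* ([24, Section 4.3]). Suppose a convex body has known inner and outer balls and a polynomial-time membership test. Suppose a Lipschitz convex function can be evaluated to any requested accuracy in polynomial time. Then its minimum over the body can be approximated deterministically in time polynomial in the dimension, the length of these data and the number of bits of accuracy.

**Theorem 1.** *AllTree runs in time polynomial in $\log|\mathcal S|$, $|\mathcal A|$, $M$, $H$, $1/\epsilon$ and $\log(1/\delta)$. Its output can be evaluated at any state in polynomial time without the generative model. With probability at least $1-\delta$,*

$$V^-(s)-\epsilon\ \le\ \hat V(s)\ \le\ V^+(s)+\epsilon \tag{6}$$

*simultaneously for every state $s$ and every abstraction of resolution $M$.*

Thus $|\hat V(s)-V^*(s)|$ is at most $\epsilon$ plus the smallest gap $V^+(s)-V^-(s)$ that any such abstraction achieves. The best abstraction may differ from state to state.

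**Theorem 2.** *For any $g:\mathcal S\to[0,1]$, Fit runs in time polynomial in $\log|\mathcal S|$, $M$, $1/\eta$ and $\log(1/\delta)$. Its output $h:\mathcal S\to[0,1]$ can be evaluated deterministically in polynomial time without access to $g$. With probability at least $1-\delta$,*

$$\min_C g-\eta\ \le\ h(s)\ \le\ \max_C g+\eta$$

*simultaneously for every state $s$ and every $M$-cell $C$ at $s$.*

The proof runs as follows. Lemma 1 shows that the game played on $g$ itself satisfies (1) exactly. Lemma 2 shows that its value is stable under changes of small spectral norm. Lemmas 3 and 4 show that replacing $g$ by its sketch is such a change, at all states at once. Lemma 5 shows that the game can be solved. These give Theorem 2, and Theorem 1 follows by contraction.

**Lemma 1.** *For any offsets, any state $s$ and any $M$-cell $C$ at $s$,*
$$\min_Cg\le\operatorname{val}(F(g,s))\le\max_Cg .$$

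Take $U$ as in (3), put $\beta=|U|/|\mathcal S|\ge1/M$, and define

$$W_{ij}=\frac{|(y_i+U)\cap(y_j+U)|}{|U|}.$$

This matrix is symmetric and nonnegative, with unit diagonal. Let $\phi_i$ be $\beta^{-1/2}$ times the indicator function of $y_i+U$. Then $\mathbb E\,\phi_i\phi_j=W_{ij}$ and $\mathbb E\,\phi_i=\sqrt\beta$. So $W-\beta J$ is a covariance matrix and is positive semidefinite. As $\beta\ge1/M$ and $J\succeq0$, we get $W\in\mathcal K$.

If $W_{ij}>0$, then $y_i-y_j$ is a difference of two elements of $U$, so $s+y_i-y_j\in C$. Hence, when either player chooses $W$, the ratio in (5) is an average of values of $g$ on $C$. Choosing $X=W$ proves the upper bound. Answering each $X$ with $Y=W$ proves the lower bound. *q.e.d.*

**Lemma 2.** *For $X,Y\in\mathcal K$ we have $\langle X,Y\rangle\ge K^2/M^2$. For any real matrices $F$ and $F'$,*
$$|\operatorname{val}(F)-\operatorname{val}(F')|\le M^2\|F-F'\|/K .$$

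The inner product of two positive semidefinite matrices is nonnegative. Using this twice,

$$\langle X,Y\rangle\ge\langle J/M,\,Y\rangle\ge\langle J/M,\,J/M\rangle=K^2/M^2 .$$

By the Schur product theorem $X\circ Y$ is positive semidefinite, and its trace is $K$. Write it as $\sum_k\mu_kv_kv_k^{\top}$, with unit vectors $v_k$ and weights $\mu_k\ge0$ summing to $K$. Then

$$|\langle F-F',X\circ Y\rangle|\le\sum_k\mu_k\,|v_k^\top(F-F')v_k|\le K\|F-F'\| .$$

Every ratio in (5) therefore changes by at most $M^2\|F-F'\|/K$, and so does the value. *q.e.d.*

**Lemma 3.** *If steps 2 and 3 of Fit succeed, the residual $e=g-p$ satisfies*
$$\|e\|_\infty\le4/\theta,\qquad\sum_\chi|\hat e(\chi)|^2\le1,\qquad\sum_\chi|\hat e(\chi)|^4\le\theta^2 .$$

Let $e_0=g-\sum_{\chi\text{ kept}}c_\chi\chi$. A kept character has $|\hat g(\chi)|\ge\theta/2$ and $|\hat e_0(\chi)|\le\theta/4$. Any other character has $|\hat e_0(\chi)|=|\hat g(\chi)|\le\theta$. In both cases

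$$|\hat e_0(\chi)|\le\min\{\theta,|\hat g(\chi)|\}.$$

The same bound holds for $e=\operatorname{Re}e_0$, because $\hat e(\chi)$ is the mean of $\hat e_0(\chi)$ and the conjugate of $\hat e_0(\bar\chi)$, and $|\hat g(\bar\chi)|=|\hat g(\chi)|$. Parseval's identity gives $\sum|\hat g(\chi)|^2\le1$, which proves the last two claims.

For a kept character, $|c_\chi|\le\frac32|\hat g(\chi)|\le3|\hat g(\chi)|^2/\theta$. So $\|p\|_\infty\le3/\theta$, which proves the first claim. *q.e.d.*

**Lemma 4.** *Fix a real function $e$ with the bounds of Lemma 3. With probability at least $1-\delta/3$ over the offsets, every state $s$ satisfies*
$$\|F(e,s)\|\le K\sqrt{3\theta}=K\eta/(2M^2).$$

Let $\rho(w)=\mathbb E_z\,e(z+w)e(z)$. Its Fourier coefficients are $|\hat e(\chi)|^2$. Hence $|\rho|\le1$ and $\mathbb E|\rho|\le(\mathbb E\rho^2)^{1/2}\le\theta$. We claim that, with probability at least $1-\delta/3$, for all $u,v\in\mathcal S$,

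$$\Bigl|\frac1K\sum_je(u-y_j)\,e(v-y_j)-\rho(u-v)\Bigr|\le\theta, \tag{7}$$

$$\frac1K\sum_k|\rho(u-y_k)|\le2\theta. \tag{8}$$

For fixed $u$ and $v$, the terms in (7) are independent, have mean $\rho(u-v)$, and are at most $16/\theta^2$ in absolute value. By Hoeffding's inequality, (7) fails with probability at most $2\exp(-K\theta^6/512)\le\delta/(6|\mathcal S|^2)$. For fixed $u$, (8) fails with probability at most $\exp(-2K\theta^2)$, which is smaller. A union bound proves the claim.

Since (7) and (8) hold for all arguments, we may use arguments that depend on the offsets. Let $R=F(e,s)$. Taking $u=s+y_i$ and $v=s+y_k$ in (7) gives

$$|(RR^\top)_{ik}|\le K\bigl(|\rho(y_i-y_k)|+\theta\bigr).$$

By (8) with $u=y_i$, each row of $RR^\top$ has absolute sum at most $3\theta K^2$. The largest absolute row sum bounds every eigenvalue, so $\|R\|^2\le3\theta K^2$. *q.e.d.*

**Lemma 5.** *Evaluate runs in deterministic polynomial time. Its output is within $\eta/2$ of the number $v$ obtained by clipping $\operatorname{val}(F(p,s))$ to $[0,1]$.*

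Use the entries above the diagonal as coordinates for $\mathcal K$. The matrix $X_0=(I+3J)/4$ has off-diagonal entries $3/4$ and satisfies $X_0-J/M\succeq I/4$. So $\mathcal K$ contains the Euclidean ball of radius $1/8$ about $X_0$, and it lies in the ball of radius $K$. Membership can be tested in polynomial time.

For fixed $X$, the inner problem in $\Phi(\lambda)$ is linear optimization over $\mathcal K$, and can be solved to any requested accuracy. Its value is a convex function of $X$ with a polynomially bounded Lipschitz constant. A second application of convex minimization computes $\Phi(\lambda)$. Rounding the entries of $F$ changes $\Phi$ by at most the largest rounding error, so finite precision suffices.

By Lemma 2, $\langle X,Y\rangle/K^2\ge1/M^2$. It follows that

$$\operatorname{val}(F)\ge\lambda+\kappa\ \Rightarrow\ \Phi(\lambda)\ge\kappa/M^2,\qquad
\operatorname{val}(F)\le\lambda-\kappa\ \Rightarrow\ \Phi(\lambda)\le-\kappa/M^2 .$$

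Thus every grid point $\lambda\le\operatorname{val}(F)-\kappa$ is accepted, and every grid point $\lambda\ge\operatorname{val}(F)+\kappa$ is rejected. The grid has spacing $\kappa$, so the output lies in $[v-2\kappa,\,v+\kappa]$. *q.e.d.*

**Proof of Theorem 2.** With probability at least $1-\delta$, steps 2 and 3 of Fit succeed and the conclusion of Lemma 4 holds. Since $F(g,s)-F(p,s)=F(e,s)$, Lemma 2 then gives

$$|\operatorname{val}(F(g,s))-\operatorname{val}(F(p,s))|\le\eta/2\quad\text{for every }s.$$

The first of these values lies in $[0,1]$, so clipping the second does not increase the difference. By Lemma 5, $h(s)$ is within $\eta$ of $\operatorname{val}(F(g,s))$. Lemma 1 gives the required inequalities for every $M$-cell. The time bounds hold because $1/\theta$ and $K$ are polynomial. *q.e.d.*

**Proof of Theorem 1.** Condition on the iterations before $i$, so that $f_{i-1}$ is a fixed function with values in $[0,H]$. Caching makes the run equivalent to one in which the samples for all pairs $(s,a)$ are drawn before Fit is called. So $g_i$ is a function on all of $\mathcal S$, with values in $[0,H]$.

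By Hoeffding's inequality and a union bound, $\|g_i-Bf_{i-1}\|_\infty\le\omega$ except with probability $\delta/(2L)$. The conclusion of Theorem 2 fails with probability at most $\delta/(2L)$. Hence, with probability at least $1-\delta$, for every $i$ and every abstraction of resolution $M$,

$$B^-f_{i-1}-2\omega\ \le\ f_i\ \le\ B^+f_{i-1}+2\omega. \tag{9}$$

Let $d_0=H$ and $d_i=\gamma d_{i-1}+2\omega$. We have $V^--d_0\le f_0\le V^++d_0$. If $V^--d_{i-1}\le f_{i-1}\le V^++d_{i-1}$, then (4) gives

$$B^-f_{i-1}\ge V^--\gamma d_{i-1},\qquad B^+f_{i-1}\le V^++\gamma d_{i-1}.$$

With (9) this yields $V^--d_i\le f_i\le V^++d_i$. Finally, $d_L\le\gamma^LH+2\omega H\le\epsilon$, which proves (6).

Each iteration makes polynomially many requests for $g_i$. Each request needs $N|\mathcal A|$ samples and as many evaluations of $f_{i-1}$. An evaluation uses only the stored sketch and offsets of $f_{i-1}$, so the total time is polynomial. *q.e.d.*

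### 5.2 Fitting the Best Tree

It is natural to ask whether Fit could be replaced by an ideal tree learner, one that returns the exact least-squares tree of the correct depth. A six-state example shows that it cannot. We leave its rewards unnormalized for readability.

The states are pairs $(x,y)$ with $x\in\{0,1,2\}$ and $y\in\{0,1\}$, and $\gamma=0.99$. The only action takes one time step, moves to $(y,y)$, and pays $\mathbf 1[x=0]+\gamma y$. Substitution shows that $V^*=\mathbf 1[x=0]+\gamma H$, a tree of depth one.

If $f=a+cy$ with $c\ge0$, then

$$Bf=\mathbf 1[x=0]+\gamma(1+c)\,y+\gamma a .$$

Splitting on $x$ explains variance $2/9$. Splitting on $y$ explains variance $\gamma^2(1+c)^2/4$, which is larger. Starting from zero, the learner therefore always chooses $y$, and $c$ converges to $\gamma H=99$. The true value does not depend on $y$. The limiting error is at least $49.5$, although $V^*$ varies by only $1$.

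## 6 Results for Particular Domains

We now turn (6) into guarantees for policies. The *lookahead policy* draws $\lceil H^2\ln(2|\mathcal A|)/\epsilon^2\rceil$ fresh samples for each action at the current state, and takes the action with the largest average of $r+\gamma^t\hat V(s')$.

**Corollary 1.** *Let $Z$ be a possibly empty set of states in which each transition, from any state and action, lands with probability at most $\zeta$. Suppose that each $s\notin Z$ has an $M$-cell on which $V^*$ is within $\xi$ of $V^*(s)$. Put $\alpha=\epsilon+H\xi+H^2\zeta$. With probability at least $1-\delta$, the function $\hat V$ is within $\alpha$ of $V^*$ outside $Z$, and the lookahead policy is within $4H\alpha$ of optimal at every state.*

Use the given cells outside $Z$, and use $C(s)=\mathcal S$ in $Z$. Let $V$ be either $V^-$ or $V^+$, and let $D$ be the maximum of $|V-V^*|$ outside $Z$. At every state $u$ we have $|BV(u)-V^*(u)|\le\gamma(D+\zeta H)$. Therefore $D\le\xi+\gamma(D+\zeta H)$, which rearranges to

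$$D+\zeta H\le H\xi+H^2\zeta .$$

Together with (6), this proves the first claim. It also shows that $\mathbb E[r+\gamma^t\hat V(s')\mid s,a]$ is within $\alpha$ of $Q^*(s,a)$ for all $s$ and $a$.

The rest is the usual argument for greedy policies [25]. By Hoeffding's maximal inequality, the largest sampling error over the actions has expectation at most $\epsilon$. The chosen action therefore satisfies $V^*(s)-\mathbb E\,Q^*(s,a)\le2\alpha+2\epsilon\le4\alpha$. Summing these discounted losses gives $4H\alpha$. *q.e.d.*

### 6.1 Tree-Structured Value Functions

*Shallow trees.* Suppose $V^*$ is a tree of depth $d$ over $n$ bits. Take $M=2^d$ and $\xi=\zeta=0$, and rescale $\epsilon$. We obtain a policy that is $\epsilon$-optimal at every state in time

$$\operatorname{poly}\bigl(n,\,2^d,\,|\mathcal A|,\,H,\,1/\epsilon,\,\log(1/\delta)\bigr).$$

The assumption places no restriction on the dynamics. Take any unit-time transitions, any tree function $v$ with values in $[0,\frac14]$, and any $\Delta(s,a)\in[0,\frac14]$ with $\min_a\Delta(s,a)=0$. The rewards $\frac12+v(s)-\gamma\,\mathbb E[v(s')\mid s,a]-\Delta(s,a)$ give $V^*=v+H/2$. The optimal action can be an arbitrary function of the state, which is why some lookahead is needed.

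*Parity tests.* The same bound holds if each node tests the XOR of any number of bits. A nonempty leaf is then a coset of a subgroup $U$ of index at most $2^d$, so (3) holds. XOR patterns are identified in [6] as a difficulty for practical splitting tests.

*Trees of any depth.* Suppose $V^*$ is a tree over bits with $m$ leaves and no repeated test on a path. Suppose also that each transition consists of an arbitrary move followed by independent flips of the bits, each with probability $\sigma\in(0,\frac12]$. A transition then lands in a given leaf of depth $k$ with probability at most $(1-\sigma)^k$. Let $Z$ be the union of the leaves deeper than $d=\lceil\sigma^{-1}\ln(mH^2/\epsilon)\rceil$. Then $H^2\zeta\le\epsilon$ and $M=2^d\le2(mH^2/\epsilon)^{1/\sigma}$. For any fixed noise rate, planning is polynomial in the number of leaves.

*Ordered attributes.* Let each attribute range over $\{0,\dots,b-1\}$. Suppose that at each state there are $k$ attributes such that $V^*$ changes by at most $\xi$ when these move by at most $\mu b$ and the others move freely. The $k$ attributes are unknown and may depend on the state.

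Represent each attribute in $\mathbb Z_{2b}$, with $x$ and $2b-1-x$ standing for the same value, so that wrapping around causes no jump. Let $U$ restrict the $k$ attributes to $\{0,\dots,\lfloor\mu b\rfloor\}$. Corollary 1 then applies with $M=\lceil(2/\mu)^k\rceil$. The cost is polynomial in $n$ and $\log b$, and exponential only in the local dimension $k$.

### 6.2 Domains Where TTree Can Stop

TTree [6] uses a set $\bar{\mathcal A}$ of *abstract actions*. These are supplied policies, together with one constant policy for each base action. Given a tree and a value $\bar V$ on each leaf, let $T(s,\bar a)$ be the expected discounted return from following $\bar a$ until the leaf is left, and then collecting $\bar V$. The convergence theorem of [6] concerns trees on which each $T(\cdot,\bar a)$ is constant on each leaf, with $\bar V$ equal to the largest of these constants. We call such a tree *terminal*.

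**Corollary 2.** *Suppose some terminal tree has resolution $M$. In time polynomial in $\log|\mathcal S|$, $|\bar{\mathcal A}|$, $M$, $H$, $1/\epsilon$ and $\log(1/\delta)$, one can compute a rule that selects an abstract action in each state and, with probability at least $1-\delta$, is $\epsilon$-optimal everywhere. The rule runs in polynomial time and does not use the generative model.*

For a leaf $\ell$, let $\Delta(\ell,\bar a)=\bar V(\ell)-T(\ell,\bar a)$. This is nonnegative, and it is zero for some $\bar a$. Take one step of $\bar a$ from $s\in\ell$, and let $\beta=\mathbb E[\gamma^t\mathbf 1[s'\in\ell]]\le\gamma$. The recursion for $T$ uses $T(\ell,\bar a)$ in place of $\bar V(s')$ exactly when $s'\in\ell$. Hence

$$\mathbb E[r+\gamma^t\bar V(s')]=T(\ell,\bar a)+\beta\,\Delta(\ell,\bar a)=\bar V(\ell)-(1-\beta)\,\Delta(\ell,\bar a). \tag{10}$$

The constant policies give $B\bar V\le\bar V$, and an abstract action with $\Delta=0$ gives equality. So $\bar V=V^*$, as shown in [6].

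Put $\epsilon'=\epsilon/(6H^2)$, and divide the failure probability evenly among the following steps. By Corollary 1, compute $\hat V$ within $\epsilon'$ of $V^*$. For each $\bar a$, estimate $\mathbb E[r+\gamma^t\hat V(s')]$ to within $\epsilon'$ at all states, by cached sampling as in Procedure 1. Apply Fit to this estimate, scaled by $H$ as before, with absolute accuracy $\epsilon'$. By (10) and Theorem 2, the result $h_{\bar a}$ satisfies

$$\bar V(\ell)-\Delta(\ell,\bar a)-3\epsilon'\ \le\ h_{\bar a}(s)\ \le\ \bar V(\ell)-\Delta(\ell,\bar a)/H+3\epsilon'\qquad(s\in\ell).$$

The rule takes one step of an abstract action that maximizes $h_{\bar a}(s)$. Such an action has $\Delta\le6H\epsilon'$. By (10) it loses at most this much per step, and so at most $6H^2\epsilon'=\epsilon$ in total. *q.e.d.*

Neither the tree nor an ideal splitting test is required. The same construction gives a policy without lookahead whenever each $Q^*(\cdot,a)$ is a tree of resolution $M$.

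### 6.3 Discussion

Polynomial dependence on $M$ is unavoidable. In a problem with $M$ states, single states are $M$-cells. Then (6) requires an accurate value everywhere, and finding one hidden rewarded action takes $\Omega(M|\mathcal A|)$ queries.

Without a condition such as noise, $M$ cannot be replaced by the number of leaves, or by the resolution of a tree for the optimal policy. The standard hidden-path example [26] shows both. A state consists of a counter $j\in\{0,\dots,n\}$ and $n\ge2$ bits. For $j<n$, an action writes bit $j+1$ and increments the counter. States with $j=n$ are absorbing, and pay $1$ per step if the bits equal a hidden string $z$. There are no other rewards.

With $\gamma=1-1/n$, the value is $n\gamma^{n-j}$ if the first $j$ bits agree with $z$, and zero otherwise. This is a tree with $O(n^2)$ leaves, and an optimal policy depends only on the counter. The initial value is at least $n/4$. Yet for uniformly random $z$, an agent that makes $q$ queries in total, including those made while acting, reaches the reward with probability at most $(q+1)/2^n$. A small policy tree alone therefore cannot guarantee speedups like those observed in [6].

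Our results have three further limitations. The polynomials have large degree, and we make no claim of practical speed. The output is not itself a tree. Finally, the generative model must accept every combination of attribute values as a state.

## 7 Conclusion

AllTree computes, in polynomial time and for every SMDP in our setting, values that lie within the bounds of all abstractions of a given resolution, up to a chosen tolerance. It follows that an optimal value function with the form of a shallow tree is enough for efficient planning. No closure under backups, structure in the dynamics or splitting criterion is needed. Whenever TTree could stop at a tree with large leaves, a near-optimal choice among the supplied policies can be computed efficiently without finding that tree.

## References

1. Puterman, M.L.: Markov Decision Processes. Wiley (1994)
2. Chapman, D., Kaelbling, L.P.: Input generalization in delayed reinforcement learning: An algorithm and performance comparisons. In: IJCAI (1991)
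3. McCallum, A.K.: Reinforcement Learning with Selective Perception and Hidden State. PhD thesis, University of Rochester (1995)
4. Uther, W.T.B., Veloso, M.M.: Tree based discretization for continuous state space reinforcement learning. In: AAAI (1998)
5. Munos, R., Moore, A.W.: Variable resolution discretization for high-accuracy solutions of optimal control problems. In: IJCAI (1999)
6. Uther, W.T.B., Veloso, M.M.: TTree: Tree-based state generalization with temporally abstract actions. In: Adaptive Agents and Multi-Agent Systems. Springer (2003)
7. Tsitsiklis, J.N., Van Roy, B.: Feature-based methods for large scale dynamic programming. *Machine Learning* **22** (1996)
8. Gordon, G.J.: Stable function approximation in dynamic programming. In: ICML (1995)
9. Munos, R., Szepesvári, C.: Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research* **9** (2008)
10. Golowich, N., Moitra, A., Rohatgi, D.: Exploring and learning in sparse linear MDPs without computationally intractable oracles. In: STOC (2024). arXiv:2309.09457
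11. Xie, T., Jiang, N.: Batch value-function approximation with only realizability. In: ICML (2021). arXiv:2008.04990
12. Weisz, G., Amortila, P., Szepesvári, C.: Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In: ALT (2021)
13. Kane, D., Liu, S., Lovett, S., Mahajan, G.: Computational-statistical gaps in reinforcement learning. In: COLT (2022). arXiv:2202.05444
14. Givan, R., Leach, S., Dean, T.: Bounded-parameter Markov decision processes. *Artificial Intelligence* **122** (2000)
15. Kwiatkowska, M., Norman, G., Parker, D.: Game-based abstraction for Markov decision processes. In: QEST (2006)
16. Robertson, T., Wright, F.T., Dykstra, R.L.: Order Restricted Statistical Inference. Wiley (1988)
17. Lovász, L.: On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* **25** (1979)
18. Kushilevitz, E., Mansour, Y.: Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing* **22** (1993)
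19. Akavia, A., Goldwasser, S., Safra, S.: Proving hard-core predicates using list decoding. In: FOCS (2003)
20. Gopalan, P., Kalai, A.T., Klivans, A.R.: Agnostically learning decision trees. In: STOC (2008)
21. Kalai, A.T., Kanade, V., Mansour, Y.: Reliable agnostic learning. *Journal of Computer and System Sciences* **78** (2012)
22. Alon, N., Weinstein, A.: Local correction of juntas. arXiv:1109.3639 (2011)
23. Galbraith, S.D., Laity, J., Shani, B.: Finding significant Fourier coefficients: Clarifications, simplifications, applications and limitations. *Chicago Journal of Theoretical Computer Science* (2018). arXiv:1607.01842
24. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
25. Singh, S.P., Yee, R.C.: An upper bound on the loss from approximate optimal-value functions. *Machine Learning* **16** (1994)
26. Kearns, M., Mansour, Y., Ng, A.Y.: A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* **49** (2002)
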